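\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\bf Efficient Sequential Tests with Confidence Limits\\ and the Shortest Possible Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
No sequential test can have a maximum sample size below $n^*$, the size of the smallest fixed-sample test with the same risks. We determine how far beyond $n^*$ an efficient test must go. For multiple hypotheses on the mean of an exponential family, we construct a plan from confidence limits which meets the risk requirements, has monotone operating characteristics, and has asymptotically optimal expected sample size. It never takes more than $n^*+1$ observations, or $n^*+2$ if the observations are two-valued. Neither number can be lowered. For two hypotheses and any larger horizon, we give upper and lower bounds on the expected sample size which differ by a constant under a mild condition on the risks. We also prove a distribution-free result. If a single observation separates the hypotheses pairwise, then every sequential test can be converted into one with horizon $n^*+2$, the same risk guarantees and nearly the same expected sample size.
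\end{abstract}

\section{Introduction}

Let $X_1,X_2,\ldots$ be i.i.d.\ observations with unknown law $P$. We wish to choose one of $m\ge2$ hypotheses $\mathscr H_i:P\in\mathcal P_i$, $i=0,\ldots,m-1$. A testing plan $(N,D)$ takes $N$ observations and then accepts $\mathscr H_D$. For prescribed risks $\delta_i$, it must satisfy
\begin{equation}\label{req}
P\{D\ne i\}\le\delta_i\qquad\text{for all }P\in\mathcal P_i,\quad i=0,\ldots,m-1.
\end{equation}
The basic example is the one-sided problem $\theta\le\theta_0$ versus $\theta\ge\theta_1$, with $\delta_0=\alpha$ and $\delta_1=\beta$. We say that a plan has \emph{horizon} $M$ if $N\le M$ surely. Let $n^*$ be the least size of a fixed-sample rule satisfying (\ref{req}). A plan with horizon $M$ is also a rule based on $M$ observations, so every horizon is at least $n^*$.

Wald's sequential probability ratio test (SPRT) \cite{Wald} has in general no finite horizon. Chen \cite{Chen} obtained bounded plans by comparing confidence limits with the endpoints of the indifference zone. His Theorem 1 bounds the horizon by
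\begin{equation}\label{chen}
\max\left\{\frac{\ln(1/(\zeta\alpha))}{K(\frac{\theta_0+\theta_1}2,\theta_0)},\
\frac{\ln(1/(\zeta\beta))}{K(\frac{\theta_0+\theta_1}2,\theta_1)}\right\},
\end{equation}
where $K$ is the Chernoff exponent. It also shows that the risks vanish with the tuning parameter $\zeta$, and that the operating characteristic (OC) is monotone outside the indifference zone. His Theorem 5 treats $m$ hypotheses, with risk bounds proportional to the number of stages. Neither theorem establishes efficiency, and (\ref{chen}) can be far above $n^*$. For a normal mean, even with $\zeta=1$, the difference is unbounded as $\alpha=\beta\to0$, and the ratio tends to $4$ as $\alpha\to0$ with $\beta$ fixed.

Bounded tests with asymptotically optimal expected sample size go back to Schwarz \cite{Schwarz}, Lorden \cite{Lorden76} and Lai \cite{Lai88}. To keep the horizon near $n^*$, one can divide the risks between early stopping and a terminal fixed-sample test, as Tantaratana and Poor \cite{TP} did for the truncated SPRT. The closest work we know is that of Xing and Fellouris \cite{XF,XF2}. Their three-stage test has horizon $n^*(\alpha/2,\beta/2)$ and is first-order optimal at two prescribed distributions. For a normal mean with unit variance and small $\alpha=\beta$, this horizon exceeds $n^*$ by about $8\ln2/(\theta_1-\theta_0)^2$. Another approach is stochastic curtailment \cite{LSH}, recently developed by Koning and van Meer \cite{KM} and by Holmes and Walker \cite{HW}. It makes a fixed-sample test anytime valid with little or no increase of the horizon. With no increase at all, however, the most powerful Gaussian test never rejects early \cite{KM,Clerico}.

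We find the exact number of observations that must be added to $n^*$ to permit efficient early stopping. In an exponential family it is one, unless the observations are two-valued, in which case it is two. Our plans also divide the risks. The new ingredients are a sharp estimate of how much risk one or two more observations release, and a converse showing that no plan can spend more than a constant multiple of this amount on early decisions.

Section 2 treats arbitrary hypotheses. Section 3 gives a plan based on confidence limits for exponential families, and Section 4 gives matching lower bounds. Section 5 concerns two binomial proportions, and Section 6 concludes. The proofs are collected in the appendices.

We use the following conventions. All plans, including those defining $n^*$, may use independent randomization, and $N$ is an almost surely finite stopping time. We write $S_n=X_1+\cdots+X_n$, $x^+=\max\{x,0\}$ and $\ln^+x=(\ln x)^+$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the family, the hypotheses, the mixing density and a specified compact set of parameters. They never depend on the risks, the horizon or the plan.

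\section{Truncated Tests of General Hypotheses}

In this section the classes $\mathcal P_i$ are arbitrary and $0<\delta_i<\frac12$. We call the hypotheses \emph{$(r,\gamma)$-separated}, where $r\ge1$ and $0<\gamma\le\frac12$, if for $i\ne j$ there are $[0,1]$-valued functions $h_{ij}$ of $r$ observations with
\[
h_{ij}+h_{ji}=1,\qquad \E_P\,h_{ij}(X_1,\ldots,X_r)\ge\tfrac12+\gamma\quad\text{for all }P\in\mathcal P_i.
\]
This holds whenever bounded tests exist at all. Indeed, if a rule $D$ of size $r$ has all risks at most $\frac12-\gamma$, take for $h_{ij}$ the conditional mean of $\one\{D=i\}+\frac12\one\{D\notin\{i,j\}\}$ given the data. The pair $(r,\gamma)$ can thus be fixed once, whatever risks are later prescribed.

\begin{theorem}\label{thm1}
Suppose that the hypotheses are $(r,\gamma)$-separated, and let $M=n^*+r+1$.

(I) Every plan $(T,D)$ with risks at most $\gamma\delta_i/n^*$ can be truncated to a plan satisfying (\ref{req}) with $N=\min\{T,M\}$.

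(II) For every plan $(T,D)$ satisfying (\ref{req}), there is a plan satisfying (\ref{req}) with $N\le M$ such that, for all $i$ and all $P\in\mathcal P_i$,
\begin{equation}\label{black}
(1-\delta_i)\,\E_PN\le\E_PT+r\left\lceil\frac1{2\gamma^2}\ln\frac{4(m-1)M}{\gamma}\right\rceil+1.
\end{equation}
\end{theorem}

The proof is in Appendix B. It also shows that $n^*=O(\ln(1/\delta))$, where $\delta=\min_i\delta_i$. The additive term in (\ref{black}) is therefore of order $\ln\ln(1/\delta)$. In particular, suppose that all risks tend to zero and that some plans have $\E_PT\sim c_P\ln(1/\delta)$ under the hypotheses. Then plans with horizon $n^*+r+1$ do at least as well to first order. For $r=1$ the horizon is $n^*+2$. Section 4 shows that neither this horizon nor the logarithmic order of the additive term can be improved.

\section{Testing the Mean of an Exponential Family}

Let $P_\theta$ have density $\exp\{\eta(\theta)x-\psi(\eta(\theta))\}$ with respect to a nondegenerate measure on $\mathbb R$. The natural parameter $\eta$ ranges over an open interval, and so does the mean $\theta\in\Theta$. The Bernoulli and Poisson families, and the normal family with known variance, are examples. Write $f_n(\theta)$ for the likelihood of $n$ observations. The Chernoff exponent equals the Kullback--Leibler divergence
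\[
K(z,\theta)=(\eta(z)-\eta(\theta))z-\psi(\eta(z))+\psi(\eta(\theta)).
\]
Fix points $\theta_1'<\theta_1''\le\theta_2'<\theta_2''\le\cdots\le\theta_{m-1}'<\theta_{m-1}''$ of $\Theta$, and put $\theta_0'=\theta_0''=-\infty$ and $\theta_m'=\theta_m''=\infty$. As in \cite{Chen}, the class $\mathcal P_j$ corresponds to $\varTheta_j=[\theta_j'',\theta_{j+1}']\cap\Theta$, and the intervals $(\theta_i',\theta_i'')$ form the indifference zone. From now on $0<\delta_j\le\frac14$. Define
\[
k_0=\begin{cases}2&\text{if the support of $X_1$ has exactly two points},\\1&\text{otherwise}.\end{cases}
\]
Given an integer $k\ge k_0$, we construct a plan with horizon $M=n^*+k$.

\medskip\noindent\emph{Terminal tests.}
Fix one auxiliary variable $U$, uniform on $(0,1)$. A \emph{threshold test} of length $n$ has the form $\one\{S_n>t\}+\one\{S_n=t,\ U\le u\}$. Let $D^*$ be a rule of size $n^*$ satisfying (\ref{req}), and let $\xi_i=(\theta_i'+\theta_i'')/2$. For $n\ge n^*$ and $1\le i<m$, choose a threshold test $\phi_{i,n}$ of length $n$ with
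\[
\E_{\xi_i}\phi_{i,n}=P_{\xi_i}\{D^*\ge i\}.
\]
Put $\phi_{0,n}=1$ and $\phi_{m,n}=0$. The risk left unused by the terminal tests is
\[
\rho_j=\delta_j-\sup_{\theta\in\varTheta_j}\big[P_\theta\{\phi_{j,M}=0\}+P_\theta\{\phi_{j+1,M}=1\}\big].
\]
We shall see that $\rho_j\ge0$.

\medskip\noindent\emph{Confidence limits.}
We use the mixture method of Robbins \cite{Robbins} and Lai \cite{Lai76}. Fix a positive continuous probability density $\pi$ on $\Theta$, and let
\[
Q_n^+(\theta)=\int_{u>\theta}\frac{f_n(u)}{f_n(\theta)}\pi(u)\,du,\qquad
Q_n^-(\theta)=\int_{u<\theta}\frac{f_n(u)}{f_n(\theta)}\pi(u)\,du,
\]
\[
\mathscr L_n(\rho)=\sup\{\theta:\rho\,Q_n^+(\theta)\ge1\},\qquad
\mathscr U_n(\rho)=\inf\{\theta:\rho\,Q_n^-(\theta)\ge1\}.
\]
Here $\sup\emptyset=-\infty$ and $\inf\emptyset=\infty$.

\medskip\noindent\emph{Stopping and decision rules.}
For $j\le m-2$ and $j\ge1$, respectively, let
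\[
\tau_j^+=\inf\{n\ge1:\mathscr L_n(\rho_j)\ge\theta_{j+1}'\},\qquad
\tau_j^-=\inf\{n\ge1:\mathscr U_n(\rho_j)\le\theta_j''\}.
\]
For $1\le i<m$, put $\sigma_i^+=\max_{j<i}\tau_j^+$ and $\sigma_i^-=\max_{j\ge i}\tau_j^-$. Thus $\sigma_i^+$ is the time by which the lower limits have excluded every hypothesis below the $i$-th indifference interval. In the manner of Sobel and Wald \cite{SW}, we reach one verdict for each such interval:
\[
d_i=\begin{cases}
1&\text{if }\sigma_i^+\le\min\{\sigma_i^-,M\},\\
0&\text{if }\sigma_i^-<\sigma_i^+\text{ and }\sigma_i^-\le M,\\
\phi_{i,M}&\text{otherwise}.
\end{cases}
\]
The plan is
\[
N=\min\Big\{M,\ \max_{1\le i<m}\min\{\sigma_i^+,\sigma_i^-\}\Big\},\qquad D=d_1+\cdots+d_{m-1}.
\]

To state its properties, let $K_j(\theta)=\inf_{\vartheta\in\varTheta_j}K(\theta,\vartheta)$ and
\begin{equation}\label{A}
a_j=\ln\frac1{\delta_j},\qquad A_j=a_j+\frac12\ln^+\frac{n^*}{k^2a_j}.
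\end{equation}

\begin{theorem}\label{thm2}
For all risks $\delta_j\in(0,\frac14]$ and all $k\ge k_0$, the above plan has the following properties.

(I) It satisfies (\ref{req}), and $N\le n^*+k$.

(II) For each $i$, $P_\theta\{D\ge i\}$ is non-decreasing in $\theta$ on the whole of $\Theta$.

(III) Let $0\le l<m$, and let $J$ be a compact subset of $(\theta_l',\theta_{l+1}'')\cap\Theta$. For $\theta\in J$,
\[
\E_\theta N\le t_l(\theta)+C\sqrt{t_l(\theta)},\qquad\text{where}\quad t_l(\theta)=\max_{j\ne l}\frac{A_j}{K_j(\theta)}.
\]

(IV) If moreover $m=2$ and $j=1-l$, then for $\theta\in J$,
\[
K_j(\theta)\,\E_\theta N\le A_j+\tfrac12\ln A_j+C.
\]
\end{theorem}

The proof is in Appendix C. Statements (I) and (II) remain true, with the same proof, if the limits are inspected only at given times $n_1<\cdots<n_s=M$. In contrast to Theorem 5 of \cite{Chen}, the number of stages does not enter the risk bounds.

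Let $\mathcal I(\theta)=\{l:\theta_l'<\theta<\theta_{l+1}''\}$. This set consists of the index of the true hypothesis or, in the indifference zone, of the two adjacent indices.

\begin{corollary}\label{cor}
Take $k=k_0$, and let all risks tend to zero so that $\ln\max_ja_j=o(\min_ja_j)$. Then, for every $\theta\in\Theta$,
\[
\E_\theta N\sim\min_{l\in\mathcal I(\theta)}\ \max_{j\ne l}\frac{a_j}{K_j(\theta)}.
\]
If $m=2$, or if $\theta$ is outside the indifference zone, this is asymptotically minimal among all plans satisfying (\ref{req}), bounded or not. In the remaining case it is asymptotically minimal among those that also have property (II).
\end{corollary}

The corollary is also proved in Appendix C.

\section{Lower Bounds for Tests of One-sided Hypotheses}

Now let $m=2$, and write $\theta_0=\theta_1'$, $\theta_1=\theta_1''$, $\alpha=\delta_0$ and $\beta=\delta_1$. We first show that the correction in (\ref{A}) is forced on every plan with horizon $n^*+k$.

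\begin{theorem}\label{thm3}
Let $J\subset\Theta\cap[\theta_1,\infty)$ be a compact interval of length $|J|>0$. For all $\alpha,\beta\in(0,\frac14]$ and all $k\ge1$, every plan satisfying (\ref{req}) with $N\le n^*+k$ obeys
\begin{align}
K(\theta,\theta_0)\,\E_\theta N&\ge(1-\beta)A_0-C\qquad(\theta\in J),\label{low1}\\
\frac1{|J|}\int_JK(\theta,\theta_0)\,\E_\theta N\,d\theta&\ge(1-\beta)\Big(A_0+\frac12\ln A_0\Big)-C.\label{low2}
\end{align}
The symmetric statements hold to the left of $\theta_0$.
\end{theorem}

The proof is in Appendix D. The factor $1-\beta$ is familiar from Wald's lower bound. Its effect is bounded whenever $\beta\ln(1/\alpha)$ is bounded. In that range, Theorems \ref{thm2} and \ref{thm3} show that the least possible value of the left side of (\ref{low2}) is
\[
A_0+\tfrac12\ln A_0+O(1),\qquad A_0=\ln\frac1\alpha+\frac12\ln^+\frac{n^*}{k^2\ln(1/\alpha)},
\]
uniformly in the risks and in $k\ge k_0$. The term $\frac12\ln A_0$ is the cost of not knowing $\theta$, found for open-ended tests by Pollak and Siegmund \cite{PS} and Pollak \cite{Pollak}. The term containing $k$ is the cost of the horizon.

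Inequality (\ref{low1}) has two further consequences for fixed $k$. First, Wald's bound gives $n^*\ge c\max\{a_0,a_1\}$. Hence the growth condition in Corollary \ref{cor} is necessary for any plans with horizon $n^*+k$ to be first-order optimal at both $\theta_0$ and $\theta_1$. Second, take $\alpha=\frac14$ and let $\beta\to0$. The SPRT has bounded expected sample size at $\theta_1$, whereas (\ref{low1}) is of order $\ln n^*$. So a logarithmic term is needed in (\ref{black}).

We next show that $k_0$ cannot be replaced by $k_0-1$.

\begin{theorem}\label{thm4}
Fix $z\in(\theta_0,\theta_1)$, and let $\alpha_n=P_{\theta_0}\{S_n>nz\}$ and $\beta_n=P_{\theta_1}\{S_n\le nz\}$. Any plans with risks at most $(\alpha_n,\beta_n)$ and horizons $n^*(\alpha_n,\beta_n)+k_0-1$ satisfy
\[
\liminf_{n\to\infty}\frac{K(\theta_1,\theta_0)\,\E_{\theta_1}N}{\ln(1/\alpha_n)}
\ \ge\ \frac{z-\theta_0}{K(z,\theta_0)}\cdot\frac{K(\theta_1,\theta_0)}{\theta_1-\theta_0}\ >\ 1.
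\]
The middle expression tends to infinity as $z\downarrow\theta_0$.
\end{theorem}

The proof is in Appendix E. Both $\ln(1/\alpha_n)$ and $\ln(1/\beta_n)$ are of order $n$, so Corollary \ref{cor} applies to these risks. Lengthening the horizon by one observation therefore brings the limiting ratio down to $1$ from a value that can be arbitrarily large.

\section{Tests for the Difference of Two Binomial Proportions}

Section 6 of \cite{Chen} considers $m$ hypotheses on $\theta=p_x-p_y$, where $p_x$ and $p_y$ are the means of Bernoulli variables $X$ and $Y$. There is a nuisance parameter here, but Theorem \ref{thm1} applies if each observation is a pair $(X,Y)$.

Let $d$ be the smallest width of an indifference interval. For $i<j$, let $\xi$ be the midpoint of an indifference interval lying between $\varTheta_i$ and $\varTheta_j$, and put
\[
h_{ji}=\frac12+\frac{X-Y-\xi}4,\qquad h_{ij}=1-h_{ji}.
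\]
These functions show that the hypotheses are $(1,d/8)$-separated. Every plan that samples pairs and satisfies (\ref{req}) can thus be replaced by one that takes at most $n^*+2$ pairs and satisfies (\ref{req}) and (\ref{black}), for all values of the nuisance parameter. The same argument covers the mean of an arbitrary distribution on $[-1,1]$.

\section{Conclusion}

In an exponential family, first-order efficiency requires a horizon of $n^*+1$ in general, or $n^*+2$ for two-valued observations. A plan defined by confidence limits achieves it with valid risks and a monotone OC function. For two hypotheses, the cost of the horizon is determined up to a bounded term. A constant excess over $n^*$ also suffices for arbitrary i.i.d.\ hypotheses. The efficiency statements concern fully sequential sampling. We have not optimized the constants in Theorems \ref{thm2} and \ref{thm3}, which depend on the indifference zone.

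\appendix

\section{Preliminary Results}

We use Wald's identities and the inequalities of Chernoff, Hoeffding, Kolmogorov, Ville and Berry--Esseen in their standard forms. Two other results are quoted.

\begin{itemize}
\item The Efron--Stein inequality \cite{ES,Steele}. If $g$ is a bounded function of $n$ independent variables, and $g^{(j)}$ is its value when the $j$-th variable is replaced by an independent copy, then $\operatorname{Var}g\le\frac12\sum_j\E(g-g^{(j)})^2$.
\item Lorden's inequality \cite{Lorden70}. If a random walk $W_n$ with drift $\mu>0$ first exceeds $b\ge0$ at time $\tau$, then $\E(W_\tau-b)\le\E[(W_1^+)^2]/\mu$.
\end{itemize}

\begin{lemma}\label{swap}
Suppose that the hypotheses are $(r,\gamma)$-separated. If a rule of size $n\ge1$ has risks at most $\delta_i\le\frac12$, then some rule of size $n+r+1$ has risks at most $\delta_i(1-\gamma/n)$.
\end{lemma}

\begin{proof}
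Let $D$ be the decision of the rule on $X_1,\ldots,X_n$. Replace a uniformly chosen one of these observations by $X_{n+1}$, and apply the rule again with fresh randomization to obtain $D'$. If $D=D'$, accept the common value. Otherwise accept $D$ with probability $h_{DD'}(X_{n+2},\ldots,X_{n+r+1})$, and accept $D'$ with the remaining probability.

Fix $P\in\mathcal P_i$, and let $p=P\{D\ne i\}$. The pair $(D,D')$ is exchangeable, so we may put $q=P\{D=i,D'\ne i\}=P\{D\ne i,D'=i\}$. The last $r$ observations are independent of this pair. Hence the new rule errs with probability at most
\[
(p-q)+2q(\tfrac12-\gamma)=p-2\gamma q.
\]
Let $g$ and $g'$ be the conditional probabilities of deciding $i$ on the original and on the modified sample. The Efron--Stein inequality gives
\[
q=\E[g(1-g')]=\E[g(1-g)]+\tfrac12\E(g-g')^2
\ge\E[g(1-g)]+\frac{\operatorname{Var}g}n\ge\frac{p(1-p)}n.
\]
Finally, $p-2\gamma p(1-p)/n$ is non-decreasing in $p$, and its value at $\delta_i$ is at most $\delta_i(1-\gamma/n)$.
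\end{proof}

The remaining lemmas concern the exponential family of Section 3. In them, $\Gamma$ denotes a compact interval in $\Theta$. The first is a standard consequence of exponential tilting.

\begin{lemma}\label{tail}
There are $n_0$ and $w>0$ such that the following hold for $n\ge n_0$ and $\theta,z\in\Gamma$.

(i) $P_\theta\{S_n\in I\}\le C/\sqrt n$ for every interval $I$ of length $1$. Both $P_\theta\{S_n>n\theta+c\sqrt n\}$ and $P_\theta\{S_n<n\theta-c\sqrt n\}$ exceed $\frac14$.

(ii) For each $b>0$ there is $c_b>0$ such that, if $n\ge b^2$ and $I\subset[-b,b]$ is an interval of length at least $w$, then
\[
P_\theta\{S_n-nz\in I\}\ge c_b\,e^{-nK(z,\theta)}/\sqrt n.
\]

(iii) Let $z\ge\theta$ and $v=1+\sqrt n\,|z-\theta|$. If $P_\theta\{S_n>nz\}\le p\le P_\theta\{S_n\ge nz\}$, then
\[
c\,e^{-nK(z,\theta)}\le pv\le C\,e^{-nK(z,\theta)}.
\]
If also $p\le\frac14$, then $cv^2\le\ln(1/p)\le Cv^2$. The same holds for lower tails when $z\le\theta$.
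\end{lemma}

\begin{proof}
On $\Gamma$ the variance is bounded away from zero and the third absolute moment is bounded. The Berry--Esseen inequality therefore holds uniformly, and gives (i). Put $W=S_n-nz$. For $w$ large enough, the same inequality gives
\begin{equation}\label{window}
P_z\{W\in I\}\ge c|I|/\sqrt n\quad\text{for intervals }I\subset[-\sqrt n,\sqrt n]\text{ with }|I|\ge w.
\end{equation}
Let $\lambda=\eta(z)-\eta(\theta)$, which is bounded. Then
\[
P_\theta\{W\in I\}=e^{-nK(z,\theta)}\,\E_z[e^{-\lambda W};\,W\in I],
\]
and (ii) follows.

In (iii), $\lambda$ is comparable to $z-\theta$. For $I=[0,\infty)$ the last expectation is at most $1$. Summing (i) over unit intervals shows that it is also at most $C/(\lambda\sqrt n)$. Thus it is at most $C/v$. For the lower bound take $n_0\ge w^2$, and apply (\ref{window}) to $I=(0,x]$ with $x=\max\{w,\min\{\sqrt n,1/\lambda\}\}$. Here $\lambda x\le C$ and $x/\sqrt n\ge c/v$.

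Since $K(z,\theta)$ is comparable to $(z-\theta)^2$, we obtain $\ln(1/p)\le Cv^2$. If $p\le\frac14$, then $\ln(1/p)\ge\max\{\ln4,nK(z,\theta)\}\ge cv^2$.
\end{proof}

The next lemma is the Neyman--Pearson argument behind the monotone rules of Karlin and Rubin \cite{KR}, with the remainder kept.

\begin{lemma}\label{np}
Let $\phi$ be a possibly randomized $\{0,1\}$-valued test based on at most $n$ observations. Let $\phi^+$ be a threshold test of length $n$, with threshold $t^+$, such that $\E_\xi\phi^+=\E_\xi\phi$. For $\theta\ne\xi$,
\[
\operatorname{sign}(\xi-\theta)\,\E_\theta(\phi-\phi^+)
=\E_\theta\Big[|\phi-\phi^+|\,\big|1-e^{(\eta(\xi)-\eta(\theta))(S_n-t^+)}\big|\Big].
\]
\end{lemma}

\begin{proof}
The exponential, say $\Lambda$, is a constant multiple of $f_n(\xi)/f_n(\theta)$. Hence $\E_\theta(\phi-\phi^+)=\E_\theta[(\phi-\phi^+)(1-\Lambda)]$. Wherever the last integrand is nonzero, it has the sign of $\xi-\theta$.
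\end{proof}

\begin{lemma}\label{gain}
Fix $\theta'<\xi<\theta''$ in $\Gamma$. There is $n_1$ with the following property. Let $\phi$ be a threshold test of length $n\ge n_1$ with $\E_{\theta'}\phi\le\frac14$ and $\E_{\theta''}\phi\ge\frac34$. Let $\phi^+$ be a threshold test of length $n+k_0$ with $\E_\xi\phi^+=\E_\xi\phi$. Put $p(\theta)=\E_\theta\phi$ for $\theta\le\theta'$ and $p(\theta)=1-\E_\theta\phi$ for $\theta\ge\theta''$, and define $p^+(\theta)$ likewise from $\phi^+$. Then, for $\theta\in\Gamma\setminus(\theta',\theta'')$,
\[
p^+(\theta)\le p(\theta)\Big(1-c\sqrt{\ln(1/p(\theta))/n}\Big).
\]
\end{lemma}

\begin{proof}
Let $t=nz$ and $t^+$ be the two thresholds. Lemma \ref{tail}(i) gives $z\in[\theta',\theta'']$. The power of a threshold test is monotone, so $p(\theta)\le\frac14$.

Choose two support points if $k_0=2$, and three if $k_0=1$. Surround them by bounded open intervals, called cells, at mutual distance at least $2d>0$. Each cell has $P_\theta$-probability at least some $c_0>0$, uniformly on $\Gamma$. Define
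\[
F=\{\phi=1,\ S_{n+k_0}\le t^+-d\}\cup\{\phi=0,\ S_{n+k_0}\ge t^++d\}.
\]
The tests disagree on $F$, and $|\eta(\xi)-\eta(\theta)|\ge c$. By Lemma \ref{np},
\begin{equation}\label{gainF}
p(\theta)-p^+(\theta)\ge cP_\theta(F).
\end{equation}

Fix an integer $L$ with $2dL\ge w$. Let $x_-$ be the upper end of the lowest cell and $x_+$ the lower end of the highest cell. The interval $I=(t-Lx_+,\,t-Lx_-)$ has length at least $w$, and lies within a bounded distance of $(n-L)z$. For $n_1$ large, Lemma \ref{tail}(ii) gives
\begin{equation}\label{near}
P_\theta\{S_{n-L}\in I\}\ge c\,e^{-nK(z,\theta)}/\sqrt n.
\end{equation}

Condition on $U$ and on $S_{n-L}=s\in I$. Then $F$ becomes a set $F'$ of tuples of length $L+k_0$, and $\phi$ depends only on the sum of the first $L$ entries. From each cell draw $L+1$ variables with the law $P_\theta$ conditioned on that cell, all independently. We claim that some tuple of distinct drawn variables always lies in $F'$.

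Suppose not. Let $\mathbf x$ be a tuple of length $L-1$, and let $u,u'$ satisfy $\phi(\mathbf x,u)\ne\phi(\mathbf x,u')$. Let $\mathbf y$ have length $k_0-1$. Assume that all these entries are distinct drawn variables. The tuples $(\mathbf x,u,u',\mathbf y)$ and $(\mathbf x,u',u,\mathbf y)$ have the same sum $\Sigma$ and opposite values of $\phi$. As neither lies in $F'$,
\begin{equation}\label{tie}
|s+\Sigma-t^+|<d.
\end{equation}
Since $s\in I$, any $L$ variables from the lowest cell give $\phi=0$, and any $L$ from the highest give $\phi=1$. Replace the former by the latter one at a time. At some step we obtain $\mathbf x$, a variable $u$ from the lowest cell and a variable $u'$ from the highest, with $\phi(\mathbf x,u)=0$ and $\phi(\mathbf x,u')=1$.

If $k_0=2$, apply (\ref{tie}) twice, taking for $\mathbf y$ an unused variable from each of the two cells. If $k_0=1$, take $u''$ from the middle cell. The value $\phi(\mathbf x,u'')$ differs from one of $\phi(\mathbf x,u)$ and $\phi(\mathbf x,u')$. So (\ref{tie}) applies to the pair $(u,u')$ and to one of the pairs $(u,u'')$ and $(u'',u')$. In either case, two sums that differ by at least $2d$ both satisfy (\ref{tie}). This is impossible, and the claim follows.

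There are at most $(3L+3)^{L+2}$ tuples of distinct drawn variables. Each has density at most $c_0^{-(L+2)}$ with respect to the law of $L+k_0$ observations. By the union bound, $F'$ has probability at least $(c_0/(3L+3))^{L+2}$ under that law. Combining this with (\ref{gainF}), (\ref{near}) and Lemma \ref{tail}(iii), we get
\[
p(\theta)-p^+(\theta)\ge\frac{c\,e^{-nK(z,\theta)}}{\sqrt n}\ge c\,p(\theta)\sqrt{\frac{\ln(1/p(\theta))}n}.\qedhere
\]
\end{proof}

\section{Proof of Theorem 1}

Given $\ell$ blocks of $r$ observations, call an index $j$ \emph{confirmed} if the average of $h_{jl}$ over the blocks exceeds $\frac12$ for every $l\ne j$. At most one index is confirmed. Under $P\in\mathcal P_i$, Hoeffding's inequality shows that $i$ fails to be confirmed with probability at most $(m-1)e^{-2\ell\gamma^2}$. Hence
\[
n^*\le r\big\lceil(2\gamma^2)^{-1}\ln((m-1)/\min_i\delta_i)\big\rceil.
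\]
Also $n^*\ge1$, since the risks are below $\frac12$.

For (I), Lemma \ref{swap} supplies a rule $D_M$ of size $M$ with risks at most $\delta_i(1-\gamma/n^*)$. Accept $D$ if $T\le M$. Otherwise stop at time $M$ and accept $D_M$. An error requires that $D$ or $D_M$ be wrong, so (\ref{req}) holds.

For (II), put $\varepsilon=\gamma/(4M)$ and $\ell=\lceil(2\gamma^2)^{-1}\ln((m-1)/\varepsilon)\rceil$. A \emph{round} consists of running $(T,D)$ and then taking $\ell$ further blocks. It succeeds if these blocks confirm $D$. Repeat rounds with fresh observations and randomization until one succeeds, and accept its decision. Let $T^\sharp$ be the total number of observations.

Fix $P\in\mathcal P_i$. The rounds are i.i.d., and within a round the blocks are independent of $D$. A round therefore succeeds with a wrong decision with probability at most $\delta_i\varepsilon$. It fails with probability at most $\delta_i+\varepsilon\le\frac34$. The risk of the repeated scheme is thus at most $4\delta_i\varepsilon\le\gamma\delta_i/n^*$. By (I), there is a plan satisfying (\ref{req}) with $N=\min\{T^\sharp,M\}$. Conditioning on the first round gives
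\[
\E_PN\le\E_PT+r\ell+(\delta_i+\varepsilon)\E_PN.
\]
Since $\varepsilon\E_PN\le\varepsilon M\le1$, this proves (\ref{black}).

\section{Proofs of Theorem 2 and Corollary 1}

\paragraph{Statement (I).}
The laws of $n^*$ observations are mutually equivalent. Hence $0<P_{\xi_i}\{D^*\ge i\}<1$, and the tests $\phi_{i,n}$ exist. For $\theta\in\varTheta_j$ and $n\ge n^*$, Lemma \ref{np} gives
\begin{equation}\label{term}
P_\theta\{\phi_{j,n}=0\}+P_\theta\{\phi_{j+1,n}=1\}\le P_\theta\{D^*<j\}+P_\theta\{D^*>j\}\le\delta_j.
\end{equation}
It also shows that each term on the left is non-increasing in $n$. In particular, $\rho_j\ge0$. Any two threshold tests of the same length are pointwise ordered, and $\phi_{j,n}\le\phi_{j+1,n}$ would contradict (\ref{term}). Therefore $\phi_{0,M}\ge\phi_{1,M}\ge\cdots\ge\phi_{m,M}$.

Under $P_\theta$, the sum $Q_n^+(\theta)+Q_n^-(\theta)$ is a nonnegative martingale with mean one. Since the likelihood is unimodal, $Q_n^+(\theta)$ is non-increasing for $\theta\le S_n/n$ and at most $1$ for $\theta\ge S_n/n$. It is also almost surely continuous in $\theta$. For $\rho<1$ it follows that $\mathscr L_n(\rho)\ge\theta$ if and only if $\rho\,Q_n^+(\theta)\ge1$. The upper limit behaves symmetrically.

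Let $\theta\in\varTheta_j$. By Ville's inequality, with probability at least $1-\rho_j$ we have $\mathscr L_n(\rho_j)<\theta<\mathscr U_n(\rho_j)$ for all $n$. On this event $\sigma_i^-=\infty$ for $i\le j$, and $\sigma_i^+=\infty$ for $i>j$. If in addition $\phi_{j,M}=1$ and $\phi_{j+1,M}=0$, then $d_i=\one\{i\le j\}$ for every $i$, so that $D=j$. The definition of $\rho_j$ now gives (\ref{req}).

\paragraph{Statement (II).}
Increasing any observation increases every $Q_n^+$ that depends on it, and decreases every such $Q_n^-$. Thus, for fixed $U$, the event
\[
\{d_i=1\}=\{\sigma_i^+\le\min\{\sigma_i^-,M\}\}\cup\{\sigma_i^->M,\ \phi_{i,M}=1\}
\]
is increasing in $(X_1,\ldots,X_M)$. So $D$ is a non-decreasing function of the observations. The family is stochastically increasing in $\theta$, and the quantile coupling proves (II).

\paragraph{The unused risks.}
Put $\varepsilon_j=\min\{1,k\sqrt{a_j/n^*}\}$, so that $e^{-A_j}=\delta_j\varepsilon_j$. Let $\Gamma=[\theta_1',\theta_{m-1}'']$, and choose $n_1$ so that Lemma \ref{gain} applies to every triple $(\theta_i',\xi_i,\theta_i'')$. If $M<n_1+2$, then (III) and (IV) hold after enlarging $C$, because $t_l$ is bounded away from zero on $J$. Assume that $M\ge n_1+2$. We claim that
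\begin{equation}\label{spare}
\rho_j\ge c\,e^{-A_j}.
\end{equation}

Let $n'=\max\{n^*,n_1\}$ and $q=\min\{\lfloor(M-n')/k_0\rfloor,n'\}$, so that $q\ge1$. If $n'=n^*$, then $q\ge\min\{k/3,n^*\}$. Otherwise $n'=n_1$. In both cases $q\sqrt{a_j/n'}\ge c\varepsilon_j$.

Apply Lemma \ref{gain} successively $q$ times, starting from length $n'$. Its hypotheses hold by (\ref{term}), and all lengths involved are at most $\min\{M,3n'\}$. For $\theta\in\varTheta_j\cap\Gamma$, each term on the left of (\ref{term}) is at most $\delta_j$. Each step therefore multiplies it by at most $\exp(-c\sqrt{a_j/n'})$. At length $M$, the sum of the two terms is at most
\[
\delta_je^{-c\varepsilon_j}\le\delta_j(1-c'\varepsilon_j)
\]
for a constant $c'>0$. Points of $\varTheta_j\setminus\Gamma$ occur only for $j=0$ or $j=m-1$, and are covered by the monotonicity of the power. This proves (\ref{spare}).

\paragraph{Statements (III) and (IV).}
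By the definition of the plan,
\begin{equation}\label{Nmax}
N\le\max\Big\{\max_{j<l}\tau_j^+,\ \max_{j>l}\tau_j^-\Big\}.
\end{equation}
We treat $j<l$, the other case being symmetric. Let $\vartheta=\theta_{j+1}'$, which lies strictly to the left of $J$. For $\theta\in J$, the walk $Z_n=\ln(f_n(\theta)/f_n(\vartheta))$ has drift $K_j(\theta)\ge c$ and increments of bounded variance.

By (\ref{spare}), $\rho_j\ge e^{-B}$ with $B=A_j+C\ge1$. Let $h=h_0/\sqrt B$ for a small constant $h_0$. Restrict the integral defining $Q_n^+(\vartheta)$ to natural parameters in $[\eta(\theta)-h,\eta(\theta)+h]$. There the mixing density is bounded below and $\psi''$ is bounded above. Jensen's inequality for the uniform law on this interval gives
\[
\ln Q_n^+(\vartheta)\ge\ln(ch)+W_n,\qquad W_n=Z_n-C_0nh^2,
\]
with $C_0$ independent of small $h_0$. Choose $h_0$ so that the drift $\mu=K_j(\theta)-C_0h_0^2/B$ of $W_n$ is at least $K_j(\theta)/2$ on $J$.

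It follows that $\tau_j^+\le\tau$, where $\tau$ is the first time that $W_n$ exceeds $b=B+\frac12\ln B+C$. Wald's identity and Lorden's inequality give $\mu\E_\theta\tau\le b+C$. Since $K_j(\theta)/\mu\le1+C/B$,
\[
K_j(\theta)\,\E_\theta\tau\le A_j+\tfrac12\ln A_j+C.
\]
For $m=2$ there is only one time on the right of (\ref{Nmax}), and (IV) follows.

Wald's second identity gives $\E_\theta(W_\tau-\mu\tau)^2\le CB$. Together with Lorden's inequality, this yields $\E_\theta|\tau-b/\mu|\le C\sqrt B$. Hence
\[
\E_\theta\big(\tau_j^+-A_j/K_j(\theta)\big)^+\le C\sqrt{A_j}\le C\sqrt{t_l(\theta)}.
\]
Summing these bounds over $j\ne l$ and using (\ref{Nmax}) proves (III).

\paragraph{The corollary.}
Comparing $S_n/n$ with the points $\xi_i$ gives a fixed-sample rule, and Chernoff's inequality shows that $n^*\le C\max_ja_j$. Thus $A_j\sim a_j$, and (III) gives the upper bound.

For the lower bound we use the usual change of measure. Consider any plan satisfying (\ref{req}). Fix $l\in\mathcal I(\theta)$, $j\ne l$ and $\varepsilon\in(0,1)$. Let $\vartheta$ be the point of $\varTheta_j$ nearest to $\theta$, define $Z_n$ as above, and put $x=(1-\varepsilon)a_j/K_j(\theta)$. By Kolmogorov's inequality,
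\[
P_\theta\{D=l,\ N\le x\}\le e^{(1-\varepsilon/2)a_j}\delta_j
+P_\theta\Big\{\max_{n\le x}Z_n>(1-\varepsilon/2)a_j\Big\}\longrightarrow0.
\]
It remains to check that $P_\theta\{D\notin\mathcal I(\theta)\}\to0$. Outside the indifference zone this follows from (\ref{req}). Inside the zone it is trivial for $m=2$. For $\theta\in(\theta_i',\theta_i'')$ and a plan with property (II), the probability is at most $P_{\theta_i'}\{D<i-1\}+P_{\theta_i''}\{D>i\}\le\delta_{i-1}+\delta_i$.

\section{Proof of Theorem 3}

Write $a=a_0$, $A=A_0$, $M=n^*+k$ and $\varepsilon=\min\{1,k\sqrt{a/n^*}\}$, so that $e^{-A}=\alpha\varepsilon$. Let $K_-$ and $K_+$ be the minimum and maximum of $K(\theta,\theta_0)$ over $J$. Put $\nu=\lceil3A/K_-\rceil$, and fix a constant $C_1$ with $\nu(\max J-\theta_0)+A\le C_1A$. The event
\[
G=\{D=1,\ N\le\nu,\ S_N-N\theta_0\le C_1A\}
\]
describes an early rejection of $\mathscr H_0$.

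\paragraph{Step 1: the risk available for early rejection.}
We prove that
\begin{equation}\label{early}
P_{\theta_0}(G)\le Ce^{-A}.
\end{equation}
Let $\varepsilon_*\in(0,1)$ be a small constant. If $\varepsilon\ge\varepsilon_*$, then (\ref{early}) follows from $P_{\theta_0}(G)\le\alpha$. Assume that $\varepsilon<\varepsilon_*$. Then $a\le\varepsilon_*^2n^*$ and $n^*\ge\varepsilon_*^{-2}$.

Let $n=n^*-1$. Let $\phi$ be a threshold test of length $n$ with $\E_{\theta_0}\phi=\alpha$, and let $nz$ be its threshold. By the minimality of $n^*$, we have $\E_{\theta_1}(1-\phi)>\beta$. Lemma \ref{tail}(i) gives $z\ge\theta_0+c/\sqrt n$. Also $z<\theta_1$ if $\varepsilon_*$ is small, since otherwise $a\ge nK(\theta_1,\theta_0)$. Lemma \ref{tail}(iii) now gives
\begin{equation}\label{zy}
e^{-nK(z,\theta_0)}\le C\alpha\sqrt a,\qquad y:=n(z-\theta_0)\ge c\sqrt{an}.
\end{equation}
As $A\le a+\frac12\ln n^*$, we have $y\ge C_1A$ when $\varepsilon_*$ is small enough.

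Put $\Delta=\eta(\theta_1)-\eta(\theta_0)$ and $\Lambda_j=\lambda f_j(\theta_1)/f_j(\theta_0)$, where $\lambda>0$ is chosen so that $\Lambda_n=e^{\Delta(S_n-nz)}$. Let $R_j=\E_{\theta_0}\min\{1,\Lambda_j\}$. Then
\begin{align*}
R_n=\alpha+\lambda\E_{\theta_1}(1-\phi)\ge\alpha+\lambda\beta
&\ge\E_{\theta_0}[D+(1-D)\Lambda_M]\\
&\ge R_M+\E_{\theta_0}[D(1-\Lambda_M)^+].
\end{align*}
A direct calculation gives
\[
\ln\Lambda_M=\Delta(S_M-M\theta_0-y)-(k+1)K(\theta_0,\theta_1).
\]
So $\Lambda_M\le e^{-K(\theta_0,\theta_1)}$ on $G\cap\{S_M-S_N\le(M-N)\theta_0\}$. Given the history up to time $N$, the second event has probability at least $\inf_{j\ge0}P_{\theta_0}\{S_j\le j\theta_0\}$. This infimum is positive, because its terms are positive and tend to $\frac12$. Consequently,
\begin{equation}\label{GR}
P_{\theta_0}(G)\le C(R_n-R_M).
\end{equation}

To bound the right side, let $Y=f_1(\theta_1)/f_1(\theta_0)$ and $g(x)=\min\{1,x\}-\E_{\theta_0}\min\{1,xY\}$. Then $R_j-R_{j+1}=\E_{\theta_0}g(\Lambda_j)$. Since the parameter interval is open, $Y^{1+\kappa}$ and $Y^{-\kappa}$ are integrable for some $\kappa>0$. Hence
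\[
g(x)=\E_{\theta_0}(xY-1)^+\le Cx^{1+\kappa}\quad(x\le1),\qquad
g(x)=\E_{\theta_0}(1-xY)^+\le Cx^{-\kappa}\quad(x\ge1).
\]
Choose $s\in[0,1]$ with $\eta(z)=\eta(\theta_0)+s\Delta$. The two bounds imply $g(x)\le Cx^se^{-\kappa|\ln x|}$. Tilting by $\Lambda_j^s$ turns $P_{\theta_0}$ into $P_z$, so
\[
R_j-R_{j+1}\le C\,\E_{\theta_0}[\Lambda_j^s]\;\E_z\,e^{-\kappa|\ln\Lambda_j|}.
\]
For $j\ge n$, the first expectation is at most $\E_{\theta_0}\Lambda_n^s=e^{-nK(z,\theta_0)}$, because $\E_{\theta_0}Y^s\le1$. The second is at most $C/\sqrt n$ by Lemma \ref{tail}(i), because $\ln\Lambda_j-\Delta S_j$ is nonrandom. Summing over $n\le j<M$ and using (\ref{zy}), we obtain
\[
R_n-R_M\le C(k+1)\alpha\sqrt{a/n}\le C\alpha\varepsilon.
\]
With (\ref{GR}), this proves (\ref{early}).

\paragraph{Step 2: the expected sample size.}
For $\theta\in J$, let $Z_j=\ln(f_j(\theta)/f_j(\theta_0))$. Put $G'=G\cap\{N\ge A/(4K_+)\}$, and let $H$ be the complement of $G'\cup\{N>\nu\}$. A change of measure, Kolmogorov's inequality and (\ref{early}) give
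\begin{align*}
P_\theta(H)&\le P_\theta\{D=0\}+P_\theta\Big\{\max_{j\le\nu}(S_j-j\theta)>A\Big\}\\
&\qquad+P_\theta\Big\{\max_{j\le A/(4K_+)}Z_j>A/2\Big\}+e^{A/2}P_{\theta_0}(G)\ \le\ \beta+C/A.
\end{align*}
Let $B\in[A,2A]$. Apply Wald's identity at time $\min\{N,\nu\}$, and split the expectation over $G'$, $\{N>\nu\}$ and $H$. This yields
\begin{align*}
K(\theta,\theta_0)\E_\theta N\ge{}&B(1-P_\theta(H))-\E_\theta[(B-Z_N)^+;G']\\
&-\E_\theta(B-Z_\nu)^+-\E_\theta\sup_{j\ge0}(-Z_j).
\end{align*}
The last expectation is at most $1$, by Ville's inequality for $e^{-Z_j}$. Since $\E_\theta Z_\nu\ge B+A$, the preceding one is at most $\operatorname{Var}_\theta(Z_\nu)/(4A)\le C$. Therefore
\begin{equation}\label{master}
K(\theta,\theta_0)\E_\theta N\ge(1-\beta)B-C-\int_0^\infty P_\theta\{G',\ Z_N\le B-x\}\,dx.
\end{equation}
For $B=A$, the integrand is at most $e^{A-x}P_{\theta_0}(G)\le Ce^{-x}$. This proves (\ref{low1}).

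Now take $B=A+\frac12\ln A$. The event $G'$ does not depend on $\theta$, so
\[
\int_JP_\theta\{G',\ Z_N\le B-x\}\,d\theta
=\E_{\theta_0}\Big[\one_{G'}\int_Je^{Z_N}\one\{Z_N\le B-x\}\,d\theta\Big].
\]
As a function of $\eta\in\eta(J)$, $Z_N$ has second derivative at most $-cN$. The set where $Z_N\le B-x$ is thus a union of at most two intervals, on each of which $Z_N$ is monotone. On each interval $Z_N\le B-x-cNu^2/2$, where $u$ is the distance from the endpoint at which $Z_N$ is largest. Since $d\theta/d\eta$ is bounded, the inner integral is at most $Ce^{B-x}/\sqrt N$. On $G'$ this is at most $Ce^{A-x}$. By (\ref{early}), the whole expression is at most $Ce^{-x}$. Averaging (\ref{master}) over $J$ proves (\ref{low2}).

\section{Proof of Theorem 4}

The test $\phi=\one\{S_n>nz\}$ has risks $(\alpha_n,\beta_n)$. Hence $n^*\le n$, and the plans in question have $N\le M:=n+k_0-1$.

There is a number $t=nz+O(1)$ such that $\phi=1$ on $\{S_M>t\}$ and $\phi=0$ on $\{S_M<t\}$. For $k_0=1$, take $t=nz$. For $k_0=2$, let $x_0<x_1$ be the support points, let $s$ be the least possible value of $S_n$ above $nz$, and take $t=s+x_0$. Then $\phi=1$ implies $S_M\ge t$, while $\phi=0$ implies $S_M\le s-(x_1-x_0)+x_1=t$.

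The variable $\Lambda=e^{(\eta(\theta_1)-\eta(\theta_0))(S_M-t)}$ equals $\lambda f_M(\theta_1)/f_M(\theta_0)$ for some $\lambda>0$. The risk requirements give
\[
\E_{\theta_0}[(D-\phi)(1-\Lambda)]=\E_{\theta_0}(D-\phi)-\lambda\E_{\theta_1}(D-\phi)\le0.
\]
The integrand on the left is nonnegative, so $P_{\theta_0}\{D=1,\ S_M<t\}=0$. Given the history up to time $N$, the event $S_M-S_N\le(M-N)\theta_0$ has positive probability. It follows that
\[
S_N-N\theta_0\ge t-M\theta_0=n(z-\theta_0)+O(1)\qquad\text{on }\{D=1\}.
\]
This holds almost surely under $P_{\theta_0}$. It also holds under $P_{\theta_1}$, since the two laws of $M$ observations are equivalent.

Under $P_{\theta_1}$, the event $\{D=1\}$ has probability tending to one, and $n^{-1}\max_{j\le M}|S_j-j\theta_1|\to0$ in probability. Thus
\[
\liminf_{n\to\infty}\frac{\E_{\theta_1}N}n\ge\frac{z-\theta_0}{\theta_1-\theta_0}.
\]
Lemma \ref{tail}(iii) gives $\ln(1/\alpha_n)\sim nK(z,\theta_0)$, which proves the first inequality of the theorem. The remaining assertions hold because $K(\cdot,\theta_0)$ is strictly convex and vanishes to second order at $\theta_0$.

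\end{document}
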